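# Gaussian Equivalence in Fixed Dimension for Meromorphic Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian equivalence for random feature matrices is normally a consequence of a large input dimension. We show that complex activations with simple poles, such as $\tanh z$, produce it in fixed dimension. For $n$ samples from a law of intrinsic dimension $\Delta$, possibly fractal, the spectrum of the feature covariance matrix divided by $\log n$ converges almost surely to a Marchenko–Pastur-type law with an explicit variance profile. The profile is supported on the poles and carries the factor $(1-2/\Delta)_+$, so the limit degenerates at the threshold $\Delta=2$. Above the threshold, the leading $n^\beta$ principal components carry the universal fraction $\beta(1/2+1/\Delta)$ of the total energy. The proof combines a point–hyperplane incidence estimate with a moment bound for sampled kernels. As an example, the entrywise reciprocal of a cross-Gram matrix of random unit vectors in $\mathbb C^d$ obeys the Marchenko–Pastur law with mean $d-2$.

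## 1 Introduction

A random feature matrix $F=f(XW/\sqrt d)$ is built from an $n\times d$ data matrix $X$, a $d\times p$ weight matrix $W$, and an entrywise activation $f$. When $n$, $p$ and $d$ are all large, the Gaussian equivalence principle (GEP) replaces $F$ by a linear term plus independent Gaussian noise. Kanazawa (2026a) proved a complex version, with a widely linear surrogate, for activations satisfying a polynomially weighted Lipschitz bound.

The only holomorphic functions satisfying that bound are polynomials. The classical holomorphic activations of complex-valued networks, such as $\tanh z$ and the logistic function, have poles (Kim and Adalı, 2003). A simple pole gives the features a tail $\mathbb P(|F_{11}|>t)\asymp t^{-2}$, so the residual variance of the widely linear surrogate is infinite. We ask what spectrum the poles produce, and whether a large input dimension is still needed.

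It is not. We keep $d$ fixed, so that $XW$ has bounded rank. Theorem 1 shows that $F/\sqrt{n\log n}$ has the limiting spectrum given by the Dyson equation for independent entries with a variance profile. Truncating the large entries, as one does for independent entries, predicts the wrong profile. It must be multiplied by
$$(1-2/\Delta)_+ ,$$
where $\Delta$ is the real intrinsic dimension of the data. The factor is $1-1/d$ for nondegenerate complex Gaussian data and $(1-2/d)_+$ for real Gaussian data. Theorem 2 locates the missing variance in the leading principal components and shows that they determine $\Delta$.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 constructs the surrogate law. Section 5 states and proves the theorems, Section 6 gives examples, and Section 7 concludes. The appendix treats the Dyson equation.

## 2 Related Work

### 2.1 Gaussian Equivalence

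The spectral GEP goes back to Cheng and Singer (2013) for kernel matrices, and to Pennington and Worah (2017) and Péché (2019) for random features. It has been extended to rough kernels (Do and Vu, 2013), polynomial scalings (Dubova et al., 2023) and complex features (Kanazawa, 2026a,b). Guionnet and Piccolo (2025) found different laws for heavy-tailed weights. All these results let $d\to\infty$.

Mei, Misiakiewicz and Montanari (2022) split a square-integrable feature kernel into leading modes and a remainder that acts as noise, and Defilippis, Loureiro and Misiakiewicz (2024) obtained dimension-free equivalents for regression with square-integrable features. We borrow the idea of this splitting. Our kernels, however, are not square-integrable.

### 2.2 Fixed Dimension and Variance Profiles

For a fixed square-integrable kernel, the sampled matrix approximates a compact integral operator (Koltchinskii and Giné, 2000), and the spectral distribution of $F^*F/n$ collapses to zero. Nontrivial laws in fixed dimension have been obtained by shrinking the range of the kernel (Bordenave, 2008) or, in the physics literature, by increasing its frequency (Skipetrov and Goetschy, 2011). We know of no earlier Marchenko–Pastur-type theorem for a fixed activation in fixed dimension.

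The Dyson equation and its tree expansion are standard for independent entries; see Ajanki, Erdős and Krüger (2019) and, for the cut-norm viewpoint, Zhu (2020). Our profiles are singular measures, so we prove the facts we need. Lemmas 2 and 3 are $TT^*$ arguments of the kind used for generalized Radon transforms of fractal measures (Eswarathasan, Iosevich and Taylor, 2011), and the threshold $\Delta=2$ is that of the Marstrand–Mattila projection theorem (Mattila, 1995). Reading a graph sum as a product of operators, as in Proposition 2, is an idea of Mingo and Speicher (2012).

## 3 Notation and Definitions

The dimension $d\ge1$ is fixed, and $n,p\to\infty$ with $p/n\to\gamma\in(0,\infty)$. The rows $x_i$ of $X$ have law $P$ on $\mathbb C^d\setminus\{0\}$. The columns $w_\alpha$ of $W/\sqrt d$ have law $Q$, with a $C^\infty$ density $\rho$ on $\mathbb C^d$. All these vectors are independent. Nondegenerate Gaussian weights, proper or improper, are included. We write $\Pi=P\otimes Q$ and $x\cdot w=\sum_\mu x_\mu w_\mu$.

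The activation $f$ is meromorphic on $\mathbb C$, with simple poles $a\in\mathcal A$ and residues $r_a$. The feature matrix is $F_{i\alpha}=f(x_i\cdot w_\alpha)$.

For $a\neq0$, let $\mathsf d_a(x,x')=|x-x'|$. Let $\mathsf d_0(x,x')$ be the sine of the angle between the complex lines through $x$ and $x'$. We assume that for each pole $a$ there is a constant $\Delta_a$ such that
$$\lim_{t\to0}\frac{\log P\{x':\mathsf d_a(x,x')<t\}}{\log t}=\Delta_a\qquad\text{for $P$-almost every }x. \tag{1}$$
For all $a\ne0$ this is the same number $\Delta\in[0,2d]$, the *intrinsic dimension* of the data. It exists, for instance, for absolutely continuous laws on submanifolds and for self-similar measures. A pole at the origin sees only the dimension $\Delta_0$ of the projectivized data.

For a kernel $k(x,w)$, let $[k]$ be the matrix with entries $k(x_i,w_\alpha)$, and let $\|k\|_{\rm op}$ be the norm of the integral operator $L^2(Q)\to L^2(P)$. For a finite signed measure $S$ on $\mathbb C^d\times\mathbb C^d$, set
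$$\|S\|_\square=\sup_{|u|,|v|\le1}\Big|\int u(x)v(w)\,dS\Big| .$$
Define $\|S\|_{\rm op}$ in the same way, using bounded Borel $u,v$ in the unit balls of $L^2(P)$ and $L^2(Q)$. Then $\|S\|_\square\le\|S\|_{\rm op}$ and $\|k\Pi\|_{\rm op}=\|k\|_{\rm op}$.

For an $n\times p$ matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and for $\eta>0$, put
$$g_M(\eta)=\frac1p\operatorname{Tr}\big[\eta(M^*M+\eta^2)^{-1}\big].$$
Interlacing and Mirsky's inequality give
$$|g_M(\eta)-g_{M'}(\eta)|\le\min\Big\{\frac{\operatorname{rank}(M-M')}{p\eta},\ \frac{\|M-M'\|_{\rm F}}{\sqrt p\,\eta^2}\Big\}. \tag{2}$$

## 4 The Surrogate Law

### 4.1 Variance Profile of the Poles

To each pole we attach the measure
$$S_a=\pi|r_a|^2\,\delta(x\cdot w-a)\,\Pi .$$
Here $\delta(x\cdot w-a)\,Q(dw)$ means $|x|^{-2}\rho(w)$ times Lebesgue measure on the complex hyperplane $\{w:x\cdot w=a\}$. Let $\kappa_a$ be the mass of $S_a$. We assume throughout that
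$$\kappa\equiv\sum_a\kappa_a<\infty. \tag{3}$$

The following count motivates the definition of the profile. Every dyadic scale $|x\cdot w-a|\asymp\ell$ contributes the same variance to $F$. Scales below $n^{-1/2}$ occur in too few entries to affect the bulk. Scales above the spacing $n^{-1/\Delta_a}$ of the data form a matrix of low rank. The remaining scales contribute $(1-2/\Delta_a)_+\log n$ times $S_a$. We therefore set
$$S_f=\sum_{a:\,\Delta_a>2}\Big(1-\frac2{\Delta_a}\Big)S_a . \tag{4}$$

### 4.2 Dyson Equation

A *profile* is a finite positive measure $S$ whose marginals are absolutely continuous with respect to $P$ and $Q$. Lemma 3 shows that $S_f$ is one. For bounded $u$ and $v$, define $Sv\in L^1(P)$ and $S^\top u\in L^1(Q)$ by
$$\int u\,Sv\,dP=\int uv\,dS=\int v\,S^\top u\,dQ.$$
We call $S1$ and $S^\top1$ the *degrees* of $S$. The Dyson equation is
$$u=\frac1{\eta+\gamma Sv},\qquad v=\frac1{\eta+S^\top u}. \tag{5}$$

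**Lemma 1.** *For every profile $S$ and $\eta>0$, equation (5) has a unique positive solution. There is a probability measure $\nu_S$ on $\mathbb R_{\ge0}$ with*
$$g_S(\eta)\equiv\int v\,dQ=\int\frac{\eta}{\lambda+\eta^2}\,d\nu_S(\lambda),$$
*and its mean is the mass of $S$. For two profiles,*
$$|g_S(\eta)-g_{S'}(\eta)|\le2\eta^{-3}\|S-S'\|_\square. \tag{6}$$
*If the degrees of $S$ are at most $K$, then $\nu_S$ is supported in $[0,4K\max(1,\gamma)]$. Its $m$-th moment is then $\int V_m\,dQ$, where $U_0=V_0=1$ and*
$$U_{m+1}=\gamma\sum_{j=0}^mU_{m-j}\,SV_j,\qquad V_{m+1}=\sum_{j=0}^mV_{m-j}\,S^\top U_j. \tag{7}$$

The proof is in Appendix A. The recursion (7) expresses $V_m$ as a sum over rooted plane trees with $m$ edges. Multiplying $S$ by $c$ dilates $\nu_S$ by $c$, and $\nu_{c\Pi}$ is the Marchenko–Pastur law with ratio $\gamma$ and mean $c$.

## 5 Spectral GEP in Fixed Dimension

**Theorem 1 (Bulk spectrum).** *Under the assumptions of Section 3 and (3), the empirical spectral distribution of $F^*F/(n\log n)$ converges weakly, almost surely, to $\nu_{S_f}$.*

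*In particular, suppose that $0$ is not a pole and $\kappa>0$. Then the limit has mean $(1-2/\Delta)_+\,\kappa$, and it differs from the point mass at zero if and only if $\Delta>2$.*

The second theorem needs the poles to account for the whole tail of the entries:
$$\limsup_{t\to\infty}\,t^2\,\mathbb P(|F_{11}|>t)\le\kappa. \tag{8}$$
For $\tanh z$ with Gaussian weights, (3) and (8) hold for every data law (Lemma 4).

**Theorem 2 (Principal components).** *Assume in addition (8), and that $\Delta_a>2$ for every pole. For every $\beta\in(0,1)$, in probability,*
$$\frac{\sum_{j\le n^\beta}\sigma_j(F)^2}{np\log n}\longrightarrow\beta\sum_a\Big(1+\frac2{\Delta_a}\Big)\kappa_a,\qquad\frac{\|F\|_{\rm F}^2}{np\log n}\longrightarrow2\kappa .$$
*In particular, if $0$ is not a pole and $\kappa>0$, then*
$$\frac{\sum_{j\le n^\beta}\sigma_j(F)^2}{\sum_j\sigma_j(F)^2}\longrightarrow\beta\Big(\frac12+\frac1\Delta\Big). \tag{9}$$

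The limit (9) does not depend on the activation, the weight law, $\gamma$ or the ambient dimension.

### 5.1 Outline of the Proof

We first localize. Fix $\varepsilon>0$. By Egorov's theorem, we can choose $R\ge1/\varepsilon$ and a Borel set $D\subset\{R^{-1}\le|x|\le R\}$ such that $P(D)\ge1-\varepsilon$, $Q(|w|<R)\ge1-\varepsilon$, and the convergence (1) is uniform on $D$. This has two consequences:

- For each $0<s<\Delta_a$, every $\mathsf d_a$-ball of radius $t$ centered in $D$ has mass at most $C_st^s$.
- As $t\to0$, the set $D$ is covered by at most $t^{-\Delta_a-o(1)}$ such balls. To see this, take a maximal $t$-separated subset and use the lower bound on the masses.

Choose a smooth, compactly supported $\theta:\mathbb C^d\to[0,1]$ equal to $1$ on $\{|w|\le R\}$. For a function $\phi$ on $\mathbb C$, set
$$\phi^{(a)}(x,w)=1_D(x)\,\theta(w)\,\phi(x\cdot w-a).$$
Also set $\tilde f=1_D\,\theta\,f(x\cdot w)$ and $\tilde S_a=1_D\,\theta^2S_a$. Only finitely many poles are relevant to $\tilde f$. Under $Q$ restricted to $\operatorname{supp}\theta$, the variable $x\cdot w$ has a density bounded uniformly in $x\in D$. Constants below may depend on the localization.

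The argument then has three steps.

1. We separate $\tilde f$ into a low-rank part, a sparse part, a small error and a band of intermediate scales (Proposition 1).
2. We show that a kernel with small entries and small operator norm obeys the Dyson equation (Proposition 2). This applies to the band.
3. We remove the localization by (2) and (6).

### 5.2 Auxiliary Results I

**Lemma 2 (Incidence estimate).** *Let $0<s<\Delta_a$, and let $N\ge1$ be an integer with $N+2>s$. Suppose that $|\phi|\le1$, that $\phi$ is supported in $\{|z|\le\ell\}$ with $\ell\le1$, and that $\phi$ is orthogonal in $L^2(\mathbb C)$ to all polynomials in $z,\bar z$ of degree less than $N$. Then*
$$\|\phi^{(a)}\|_{\rm op}\le C\ell^{1+s/2}.$$
*The same holds with $\theta^2$ in place of $\theta$.*

*Proof.* Let $T$ be the operator. For $x,x'\in D$, the kernel of $TT^*$ is
$$\mathcal K(x,x')=\int\phi(x\cdot w-a)\,\overline{\phi(x'\cdot w-a)}\,\theta(w)^2\rho(w)\,dw .$$
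Write $x'=\lambda x+te$, where $t\ge0$ and $e$ is a unit vector orthogonal to $x$; if $d=1$, then $t=0$. Use unitary coordinates for $w$ that begin with $z_1=x\cdot w/|x|$ and $z_2=e\cdot w$.

The first factor confines $z_1$ to a disc of radius $R\ell$, so $|\mathcal K|\le C\ell^2$. If $t>\ell$, fix all coordinates except $z_2$. The second factor confines $z_2$ to a disc of radius $\ell/t$ and annihilates the Taylor polynomial of degree $N-1$ of $\theta^2\rho$ at its center. The $z_2$-integral is therefore $O((\ell/t)^{N+2})$. In all cases,
$$|\mathcal K(x,x')|\le C\ell^2(1+t/\ell)^{-N-2}.$$

Next, $x'\cdot w=\lambda\,x\cdot w+tz_2$, and $\lambda$ and $z_2$ are bounded. Hence the integrand vanishes identically unless $|\lambda-1||a|\le C(\ell+t)$. For $a\ne0$, this condition gives $\mathsf d_a(x,x')\le C(\ell+t)$. For $a=0$ the same bound holds because $\mathsf d_0=t/|x'|$. Thus
$$|\mathcal K(x,x')|\le C\ell^2\big(1+\mathsf d_a(x,x')/\ell\big)^{-N-2}.$$
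The Schur test now gives
$$\|TT^*\|\le C\ell^2\sum_{j\ge0}2^{-j(N+2)}(2^j\ell)^s\le C\ell^{2+s}.\qquad\square$$

Choose a real, smooth, radial function $\chi$ supported in the unit disc, equal to $1$ on $\{|z|\le1/2\}$, with $\int\chi(z)|z|^{2j}\,d^2z=0$ for $0\le j\le d$. These finitely many conditions can be met by adjusting $\chi$ on $\{1/2<|z|<1\}$. Put
$$q_\ell(z)=\frac{\chi(z/\ell)}z .$$
By rotation invariance and the choice of $\chi$, the function $q_\ell$ is orthogonal to all polynomials of degree at most $2d$. From now on, all scales $\ell$ are powers of $2$.

**Lemma 3 (A band of scales).** *Suppose that $\Delta_a>2$. Let $\ell'<\ell\le1$ and $b=r_a(q_\ell-q_{\ell'})^{(a)}$. Then $\|\tilde S_a\|_{\rm op}<\infty$, and for every $0<s<\Delta_a$,*
$$\|b\|_{\rm op}\le C_s\ell^{s/2},\qquad\big\|\,|b|^2\Pi-2\log(\ell/\ell')\,\tilde S_a\big\|_{\rm op}\le C. \tag{10}$$
*Moreover, $S_f$ is a profile.*

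*Proof.* The function $q_t-q_{t/2}$ is $O(1/t)$ and is supported in $\{|z|\le t\}$. Lemma 2 with $N=2d$ bounds the norm of its kernel by $Ct^{s/2}$. Summing over dyadic $t\le\ell$ proves the first estimate.

For the second, write $J(\phi)=1_D\theta^2\phi(x\cdot w-a)\Pi$ and fix $2<s<\min(\Delta_a,3)$. Suppose that $\phi$ is $O(t^{-2})$, is supported in $\{|z|\le t\}$, and has integral zero. Lemma 2 with $N=1$ gives
$$\|J(\phi)\|_{\rm op}\le Ct^{s/2-1}. \tag{11}$$
Let $e_t$ be the uniform probability density on $\{|z|\le t\}$. Applying (11) to $e_t-e_{t/2}$ shows that the operators $J(e_t)$ converge in norm as $t\to0$.

The measures $J(e_t)$ converge weakly to $J(\delta)$. Testing against continuous functions shows that the marginals of $J(\delta)$ have $L^2$ densities. Bounded Borel functions are almost everywhere limits of uniformly bounded continuous ones, so $J(\delta)$ is also the norm limit. In particular, $\tilde S_a=\pi|r_a|^2J(\delta)$ has finite norm.

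Without the condition on its integral, a function $\phi$ as above therefore satisfies
$$\Big\|J(\phi)-\Big(\int\phi\Big)J(\delta)\Big\|_{\rm op}\le Ct^{s/2-1}.$$
Apply this to the restrictions of $|q_\ell-q_{\ell'}|^2$ to dyadic annuli. The errors are summable, and
$$\int|q_\ell-q_{\ell'}|^2\,d^2z=2\pi\log(\ell/\ell')+O(1). \tag{12}$$
This proves (10).

Finally, the first marginal of $S_a$ is absolutely continuous by definition. So is the second marginal of $\tilde S_a$, and letting $\varepsilon\to0$ gives the same for $S_a$. Together with (3), this shows that $S_f$ is a profile. $\square$

**Proposition 1 (Separation of scales).** *Let $0<\beta\le1$. If $\beta<1$, assume that $\Delta_a>2$ for all poles. There is a decomposition*
$$\tilde f=k^{\rm low}+k^{\rm sparse}+k^{\rm err}+k^{\rm band},$$
*depending on $n$, with the following properties:*

1. *$k^{\rm low}$ has rank $o(n^\beta)$.*
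2. *$\Pi(k^{\rm sparse}\ne0)=o(n^{\beta-2})$.*
3. *$\int|k^{\rm err}|^2d\Pi=o(\log n)$.*
4. *$\|k^{\rm band}\|_\infty=O(n^{1-\beta/2})$ and $\|k^{\rm band}\|_{\rm op}=O(n^{-\beta/2})$.*
5. *In the norm $\|\cdot\|_{\rm op}$,*
$$S_n\equiv\frac{|k^{\rm band}|^2\,\Pi}{\log n}\longrightarrow\sum_{a:\,\Delta_a>2}\Big(2-\beta-\frac{2\beta}{\Delta_a}\Big)\tilde S_a .$$

*Proof.* On the bounded range of $x\cdot w$, the function $f$ is a finite sum of terms $r_a/(z-a)$ plus a bounded function. We put the bounded function into $k^{\rm err}$ and treat each pole separately.

Set $\ell_3\asymp n^{\beta/2-1}$ and $\ell_4\asymp\ell_3/\log n$. If $\Delta_a>2$, set
$$\ell_1\asymp n^{-\beta/\Delta_a+\xi_n},\qquad\ell_2\asymp n^{-\beta/\Delta_a-\xi_n}.$$
Here $\xi_n\downarrow0$ so slowly that $D$ is covered by $o(n^\beta)$ balls of radius $\ell_1$, and that the first bound in (10) gives $O(n^{-\beta/2})$ at $\ell=\ell_2$. Since $\beta/\Delta_a<1-\beta/2$, we have $\ell_2>\ell_3$ for large $n$. If $\Delta_a\le2$, then $\beta=1$. In that case take $\ell_2=\ell_3$ and $\ell_1\asymp n^{-1/2+\xi_n}$, which again gives a cover by $o(n)$ balls.

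With $\psi=1/z-q_{\ell_1}$, write
$$\frac1z=\psi+(q_{\ell_1}-q_{\ell_2})+(q_{\ell_2}-q_{\ell_3})+(q_{\ell_3}-q_{\ell_4})+q_{\ell_4}.$$

The last term goes into $k^{\rm sparse}$. Its kernel is nonzero with probability $O(\ell_4^2)=o(n^{\beta-2})$. The second and fourth terms go into $k^{\rm err}$, by (12) and the bounded density of $x\cdot w$.

The third term goes into $k^{\rm band}$. The bands of distinct poles have disjoint supports for large $n$. Properties 4 and 5 then follow from Lemma 3, because for $\Delta_a>2$
$$2\log(\ell_2/\ell_3)=\big(2-\beta-2\beta/\Delta_a+o(1)\big)\log n.$$

It remains to approximate $\psi^{(a)}$ by a kernel of low rank. Assign to each $x\in D$ the center $\hat x\in D$ of a covering ball that contains it. Since $|\nabla\psi(z)|\le C(\ell_1+|z|)^{-2}$, shifting the argument of $\psi$ by $O(\ell_1)$ changes it by at most $C\ell_1(\ell_1+|z|)^{-2}$. This function has norm $O(1)$ in $L^2(\mathbb C)$. For $a\ne0$, we may thus replace $\psi(x\cdot w-a)$ by $\psi(\hat x\cdot w-a)$ with error $O(1)$ in $L^2(\Pi)$.

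For $a=0$, write $x=\lambda\hat x+O(\ell_1)$ with $|\lambda|\asymp1$. The difference $\psi(\lambda z)-\lambda^{-1}\psi(z)$ is $O(1/\ell_1)$ and is supported where $|z|\asymp\ell_1$. We may thus replace $\psi(x\cdot w)$ by $\lambda^{-1}\psi(\hat x\cdot w)$, again with error $O(1)$.

In both cases the rank of the new kernel is at most the number of balls. $\square$

### 5.3 Auxiliary Results II

The next statement uses no property of $P$ or $Q$.

**Proposition 2 (Sampled kernels).** *Let $k_n$ be kernels such that the profiles $S_n=|k_n|^2\Pi$ have uniformly bounded degrees, and*
$$\|k_n\|_\infty=o(n^{1/2}),\qquad\|k_n\|_{\rm op}=o(n^{-1/2}).$$
*Then $M=[k_n]/\sqrt n$ satisfies $\mathbb E\,g_M(\eta)-g_{S_n}(\eta)\to0$ for every $\eta>0$.*

*Proof.* Let $\Omega$ be the disjoint union of the data space and the weight space, with the measure $\Lambda=nP\oplus pQ$. Define a Hermitian kernel on $\Omega$ by $A(x,w)=k_n(x,w)/\sqrt n$, with $A=0$ on pairs of the same type. For some $\epsilon_n\to0$,
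$$\sup_y\int|A(y,y')|^2d\Lambda(y')\le C,\qquad\|A\|_\infty\le\epsilon_n,\qquad\|A\|_{L^2(\Lambda)\to L^2(\Lambda)}\le\epsilon_n. \tag{13}$$

Expand $p^{-1}\mathbb E\operatorname{Tr}(M^*M)^m$ and group the terms by the equality pattern of their indices. A pattern is a closed bipartite walk $y_0,y_1,\dots,y_{2m}=y_0$ whose root $y_0$ is a weight vertex. It contributes $(1+O(1/n))\int I(y_0)\,dQ(y_0)$. Here $I$ is the integral of $\prod_tA(y_{t-1},y_t)$ over the distinct non-root vertices, each with respect to $\Lambda$.

**Step 1: Evaluation along the walk.** Fix the root. Call a non-root vertex *active* at time $t$ if it is visited at some time $\le t$ and at some time $\ge t$. Let $\Psi_t$ be the product of the first $t$ factors, integrated over the non-root vertices that are no longer active. We regard $\Psi_t$ as an $L^2$ function of the active vertices, so that $\Psi_0=1$ and $\Psi_{2m}=I$.

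Consider a step from $b$ to $c$. The vertex $c$ is either *new* or *old*. The vertex $b$ is *kept* if it is visited again, and *closed* otherwise. The root is always old and kept. By (13), and the Cauchy–Schwarz inequality in the second row, the step acts as follows.

| $c$ | $b$ | Action on $\Psi$ | Norm |
|---|---|---|---|
| new | kept | multiply by $A(b,c)$, adding the variable $c$ | $O(1)$ |
| old | closed | multiply by $A(b,c)$ and integrate over $b$ | $O(1)$ |
| new | closed | apply the integral operator in the variable $b$ | $\le\epsilon_n$ |
| old | kept | multiply by $A(b,c)$ | $\le\epsilon_n$ |

Hence $I=O(\epsilon_n)$ unless every step is of one of the first two kinds. We call these *opening* and *closing* steps.

**Step 2: Only trees survive.** Call a closing step a *backtrack* if it returns to the vertex from which $b$ was opened. Suppose that some closing step is not a backtrack, and let $b\to c$ be the first one. Just before it, the root and the active vertices form a path $y_0=b_0,b_1,\dots,b_h=b$, and
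$$\Psi=\prod_{j=1}^hA(b_{j-1},b_j)\prod_{j=0}^h\omega_j(b_j).$$
The functions $\omega_j$ are integrals over completed subtrees, and they are bounded by (13).

Since the walk is bipartite and $c\ne b_{h-1}$, we have $c=b_j$ with $j\le h-3$. The step replaces $A(b_{h-1},b)\,\omega_h(b)$ by
$$B(b_{h-1},c)=\int A(b_{h-1},b)\,\omega_h(b)\,A(b,c)\,d\Lambda(b).$$
By (13), $\int|B(y,c)|^2d\Lambda(y)\le C\epsilon_n^2$ for every $c$. In the squared norm of the new $\Psi$, bound $|A(b_{h-2},b_{h-1})|$ by $\epsilon_n$ and integrate over $b_{h-1},b_{h-2},\dots,b_1$ in that order. This gives $\|\Psi\|=O(\epsilon_n^2)$. The later steps have bounded norms, so $I=o(1)$.

**Step 3: Moments.** If every closing step is a backtrack, the walk is the depth-first traversal of a rooted plane tree. The sum of $I$ over these walks is the function $V_m$ of (7) for the profile $S_n$, with $p/n$ in place of $\gamma$. Thus each moment of the expected spectral distribution of $M^*M$ differs from that of $\nu_{S_n}$ by $o(1)$.

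The measures $\nu_{S_n}$ are supported in a common compact interval. The method of moments, applied along subsequences on which they converge, completes the proof. $\square$

### 5.4 Proof of Theorem 1

Let $M=F/\sqrt{n\log n}$, and apply Proposition 1 with $\beta=1$. The matrix $F-[\tilde f]$ has expected rank at most $\varepsilon(n+p)$. The matrix $[k^{\rm low}]$ has rank $o(n)$. The matrix $[k^{\rm sparse}]$ has $o(n)$ nonzero entries in expectation. Finally, $\mathbb E\|[k^{\rm err}]\|_{\rm F}^2=o(np\log n)$.

Put $k_n=k^{\rm band}/\sqrt{\log n}$. By (2),
$$\limsup_n\mathbb E\big|g_M(\eta)-g_{[k_n]/\sqrt n}(\eta)\big|\le\varepsilon(1+\gamma^{-1})/\eta .$$

The kernels $k_n$ satisfy the two norm conditions of Proposition 2, and their profiles $S_n$ converge in operator norm to $1_D\theta^2S_f$. In particular, both degrees of $S_n$ are bounded in $L^2$. Set $k_n$ to zero at those $x$ and $w$ whose degree exceeds $K$. This affects an expected fraction $O(K^{-2})$ of the rows and columns, removes mass $O(K^{-1})$ from $S_n$, and does not increase either norm of $k_n$.

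Proposition 2, (2) and (6) now give
$$\limsup_n\big|\mathbb E\,g_M(\eta)-g_{S_f}(\eta)\big|\le\frac{\varepsilon(1+\gamma^{-1})}\eta+\frac{C_{\varepsilon,\eta}}K+\frac2{\eta^3}\int(1-1_D\theta^2)\,dS_f .$$
Let $K\to\infty$ and then $\varepsilon\to0$. The right-hand side tends to zero because $S_f$ is a profile.

By (2), changing one $x_i$ or one $w_\alpha$ changes $g_M(\eta)$ by at most $1/(p\eta)$. McDiarmid's inequality and the Borel–Cantelli lemma show that, almost surely, $g_M(\eta)\to g_{S_f}(\eta)$ for all rational $\eta>0$. This implies weak convergence to $\nu_{S_f}$. The last assertion of the theorem follows from the formula for the mean in Lemma 1. $\square$

The same proof shows that adding any locally bounded Borel function to $f$, holomorphic or not, leaves the limit unchanged.

### 5.5 Proof of Theorem 2

**Step 1: Localization error.** The kernel $f^{\rm out}=f(x\cdot w)-\tilde f$ is dominated by $|f(x\cdot w)|$ and vanishes on $G=D\times\{|w|<R\}$. Near a pole $a$, the set $\{|f|>t\}$ contains a disc of radius $(1-o(1))|r_a|/t$. Fatou's lemma therefore gives
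$$\liminf_{t\to\infty}t^2\,\Pi\big(\{|f(x\cdot w)|>t\}\cap G\big)\ge\sum_aS_a(G).$$
Together with (8), this yields
$$\limsup_{t\to\infty}t^2\,\Pi(|f^{\rm out}|>t)\le\varepsilon'\equiv\sum_aS_a(G^c),$$
and $\varepsilon'\to0$ as $\varepsilon\to0$. Integrating the tail,
$$\int\min(|f^{\rm out}|,n\log n)^2\,d\Pi\le(2\varepsilon'+o(1))\log n .$$
By (8), with probability tending to one no entry of $F$ exceeds $n\log n$ in modulus. Hence $\|[f^{\rm out}]\|_{\rm F}^2/(np\log n)\to0$ in probability, as $n\to\infty$ and then $\varepsilon\to0$.

**Step 2: The band.** Apply Proposition 1 with the given $\beta$, and write $k=k^{\rm band}$. The degrees of $S_n$ are bounded in $L^2$, and $\int|k|^4d\Pi=O(n^{2-\beta}\log n)$. Entries that share neither a row nor a column are independent, so the variance of $\|[k]\|_{\rm F}^2/(np\log n)$ is $O(n^{-\beta})$. This ratio therefore converges in probability to the limiting mass of $S_n$, which is within $2\varepsilon'$ of
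$$L_\beta\equiv\sum_a\Big(2-\beta-\frac{2\beta}{\Delta_a}\Big)\kappa_a .$$

Separating the four index patterns in $\operatorname{Tr}([k]^*[k])^2$ gives
$$\frac{\mathbb E\sum_j\sigma_j([k])^4}{(np)^2}\le\|k\|_{\rm op}^2\int|k|^2d\Pi+O\Big(\frac{\log^2n}n\Big)+\frac1{np}\int|k|^4d\Pi=O(n^{-\beta}\log n).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{j\le2n^\beta}\sigma_j([k])^2=O\big(np\sqrt{\log n}\big). \tag{14}$$

**Step 3: Comparison.** Let $\tau_r(M)=(\sum_{j>r}\sigma_j(M)^2)^{1/2}$, which is the Frobenius distance from $M$ to the matrices of rank at most $r$. Take $r=\lfloor n^\beta\rfloor$. With probability tending to one, $[k^{\rm low}+k^{\rm sparse}]$ has rank at most $r$. On that event,
$$\tau_{2r}([k])-\mathcal E\le\tau_r(F)\le\|[k]\|_{\rm F}+\mathcal E,\qquad\mathcal E=\|[k^{\rm err}+f^{\rm out}]\|_{\rm F}.$$
Using Steps 1 and 2 and letting $\varepsilon\to0$, we obtain
$$\frac{\tau_r(F)^2}{np\log n}\longrightarrow L_\beta\qquad\text{in probability}. \tag{15}$$

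Since $L_\beta\to2\kappa$ as $\beta\to0$, the ratio $\|F\|_{\rm F}^2/(np\log n)$ is at least $2\kappa-o_{\mathbb P}(1)$. After truncation of the entries at $n\log n$, its mean is at most $2\kappa+o(1)$ by (8). It therefore converges in probability to $2\kappa$. Subtracting (15) proves the theorem. $\square$

## 6 Examples

### 6.1 Standard Activations

Call $f$ *standard* if it has at least one pole, its poles are nonzero and uniformly separated, and $|f(z)|\le C(1+\operatorname{dist}(z,\mathcal A)^{-1})$. The functions $\tanh z$, $\tan z$ and $(1+e^{-z})^{-1}$ are standard.

**Lemma 4.** *If $f$ is standard and $Q$ is a centered nondegenerate Gaussian law, then $0<\kappa<\infty$ and (8) holds for every $P$.*

*Proof.* Given $x$, the density of $x\cdot w$ is positive and at most $C|x|^{-2}e^{-c|z|^2/|x|^2}$. For large $t$, the set $\{|f|>t\}$ lies in discs of radius $C/t$ around the poles. Its part near a fixed pole $a$ has area $(\pi|r_a|^2+o(1))t^{-2}$.

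The contribution of $a$ to $t^2\,\mathbb P(|F_{11}|>t\mid x)$ is thus at most $C|x|^{-2}e^{-c'|a|^2/|x|^2}$. The poles are separated from each other and from zero, so comparison with a Gaussian integral bounds the sum over $a$ uniformly in $x$. Dominated convergence gives $t^2\,\mathbb P(|F_{11}|>t)\to\kappa\in(0,\infty)$. $\square$

Now let $X$ and $W$ have i.i.d. centered complex Gaussian entries with variances $v_x,v_w$ and pseudo-variances $\tau_x,\tau_w$, where $|\tau_w|<v_w$. Then $\Delta=2d$ if $|\tau_x|<v_x$, and $\Delta=d$ if $|\tau_x|=v_x$. The factor in (4) therefore jumps from $1-1/d$ to $(1-2/d)_+$ at maximal impropriety. A nontrivial bulk at this scale appears from two complex inputs on, or from three real inputs on.

In the proper case the surrogate is an ordinary Gaussian matrix.

**Corollary 1.** *Let $f$ be standard, $\tau_x=\tau_w=0$ and $d\ge2$. Put*
$$\mathsf s(t)=\frac{(d-1)^2}{d\,t^2}\sum_{|a|<t}|r_a|^2\Big(1-\frac{|a|^2}{t^2}\Big)^{d-2}.$$
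*Given $X$ and $W$, let $Z$ have independent centered complex Gaussian entries with variances $\mathsf s(|x_i||w_\alpha|)$. Then $F^*F/(n\log n)$ and $Z^*Z/n$ have the same limiting spectral distribution.*

*Proof.* The laws $P$, $Q$ and the profile $S_f$ are invariant under $(x,w)\mapsto(Ux,\bar Uw)$ for unitary $U$. By uniqueness, the solution of (5) is radial.

Given $|x|$ and $|w|$ with product $t$, the variable $x\cdot w$ has density
$$\frac{d-1}{\pi t^2}\Big(1-\frac{|z|^2}{t^2}\Big)^{d-2},\qquad|z|<t. \tag{16}$$
So $S_f$ and $\mathsf s(|x||w|)\Pi$ act identically on radial functions, and they define the same law.

The function $\mathsf s$ is bounded, and the tree densities of the sampled variances converge by the law of large numbers for U-statistics. For independent Gaussian entries with bounded variances, convergence of tree densities gives convergence of the spectrum to the law with the moments (7) (Zhu, 2020). $\square$

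### 6.2 Reciprocal Gram Matrices

**Corollary 2.** *Fix $d\ge3$. Let $x_i$ and $y_\alpha$ be independent uniform unit vectors in $\mathbb C^d$, and let $C_{i\alpha}=1/(x_i\cdot y_\alpha)$. The spectral distribution of $C^*C/(n\log n)$ converges almost surely to the Marchenko–Pastur law with ratio $\gamma$ and mean $d-2$.*

*Proof.* Take $f(z)=1/z$, so that $\Delta_0=2d-2$. Let $Q$ have a smooth radial density supported in $\{1\le|w|\le1+\zeta\}$, and set $y_\alpha=w_\alpha/|w_\alpha|$. The singular values of $F$ and $C$ agree up to a factor $1+\zeta$.

By (16), $S_f$ acts on radial functions as
$$\Big(1-\frac1{d-1}\Big)\frac{d-1}{|w|^2}\,\Pi=\frac{d-2}{|w|^2}\,\Pi .$$
This is within $O(\zeta)$ of $(d-2)\Pi$ in the norm $\|\cdot\|_\square$. Apply Theorem 1 and (6), and let $\zeta\to0$. $\square$

## 7 Conclusions

Simple poles make a random feature matrix behave like Gaussian noise even when its preactivation matrix has bounded rank. The bulk variance comes from the scales between $n^{-1/2}$ and the spacing of the data. This produces the factor $1-2/\Delta$ and the threshold $\Delta=2$. The coarser and the finer scales both feed the leading principal components, whose energy gives a consistent estimator of $\Delta$ through (9).

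Our results are asymptotic, and the logarithmic normalization suggests slow convergence. They do not cover multiple poles or weights without a density on $\mathbb C^d$. For $\Delta\le2$ we have shown only that the bulk singular values are $o(\sqrt{n\log n})$; their true scale and law remain open.

## Appendix A: Proof of Lemma 1

**Stability and uniqueness.** Let $(u,v)$ and $(u',v')$ be positive solutions for $S$ and $S'$. All four functions are at most $1/\eta$. Write (5) as
$$\eta u+\gamma u\,Sv=1,\qquad\eta v+v\,S^\top u=1 .$$
Put $e=\operatorname{sgn}(u-u')$ and $e'=\operatorname{sgn}(v-v')$. Subtract the two systems, multiply by $e/\gamma$ and $e'$ respectively, integrate, and add. This gives
$$\frac\eta\gamma\|u-u'\|_1+\eta\|v-v'\|_1+\int(e+e')(uv-u'v')\,dS=\int(e+e')\,u'v'\,d(S'-S).$$
If $e(x)+e'(w)>0$, then $u(x)\ge u'(x)$ and $v(w)\ge v'(w)$. The reverse inequalities hold if the sum is negative. Hence the integral on the left is nonnegative. The right-hand side is at most $2\eta^{-2}\|S-S'\|_\square$. This proves (6) and uniqueness.

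**Existence.** Iterate the right-hand side of (5), starting from $u=v=1/\eta$. The map reverses order, so the even iterates decrease to a pair $(u_+,v_+)$ and the odd iterates increase to a pair $(u_-,v_-)\le(u_+,v_+)$. These satisfy
$$\eta u_\pm+\gamma u_\pm Sv_\mp=1,\qquad\eta v_\pm+v_\pm S^\top u_\mp=1.$$
Integration gives, for both signs,
$$\frac\eta\gamma\int u_\pm\,dP+\eta\int v_\pm\,dQ+\int(u_+v_-+u_-v_+)\,dS=\frac1\gamma+1 .$$
The two pairs therefore coincide and solve (5).

**The measure.** Call $\eta\mapsto\int\eta(\lambda+\eta^2)^{-1}d\mu(\lambda)$ the transform of $\mu$. By the Nevanlinna representation, $g\mapsto1/(\eta+g)$ sends transforms of finite measures to transforms of probability measures. After disintegrating $S$, we see that each iterate is the transform of a probability measure at almost every point. By Helly's theorem, $g_S$ is the transform of a measure $\nu_S$ of mass at most one.

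Since $(1+\eta^{-2}S^\top1)^{-1}\le\eta v\le1$, we have $\eta v\to1$ as $\eta\to\infty$, and likewise $\eta u\to1$. Thus $\nu_S$ has mass one. Letting $\eta\to\infty$ in the identity
$$\int\frac{\lambda\eta^2}{\lambda+\eta^2}\,d\nu_S=\eta^2\big(1-\eta g_S(\eta)\big)=\eta^2\int uv\,dS$$
identifies its mean.

**Moments.** If the degrees are at most $K$, then (7) and the Catalan recursion give $U_m,V_m\le(4K\max(1,\gamma))^m$. For large $\eta$, the series
$$u=\sum_{m\ge0}(-1)^mU_m\eta^{-2m-1},\qquad v=\sum_{m\ge0}(-1)^mV_m\eta^{-2m-1}$$
converge to a positive solution of (5). By uniqueness they give the expansion of $g_S$ at infinity, and hence the moments and the support bound. $\square$
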